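# Polynomial Time Graph Finding with Arbitrary Real Weights at the Exact Query Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden graph has $n$ vertices and at most $m$ edges with arbitrary non-zero real weights. Choi (2013) showed that it can be found in randomized polynomial time with $\mathcal O(m\log n/\log m)$ additive or cross-additive queries. We determine the leading constant and attain it in polynomial time. For either type of query, as $m\to\infty$ and uniformly in $n$,
$$(1+o(1))\;m\cdot\max\Big\{1,\ \frac{2\log(n^2/m)}{\log m}\Big\}$$
queries are necessary and sufficient. In particular, $1+o(1)$ queries per edge reveal both the edges and their weights once $m\ge n^{4/3}$. The algorithm is randomized and asks its queries in two rounds. The lower bound holds for fully adaptive algorithms.

The main component is a non-adaptive algorithm that reaches the corresponding threshold for coin weighing with real weights. It multiplies each unknown weight by a prime that encodes part of its position, and later separates the two factors by Diophantine approximation.

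**Keywords:** Graph finding, coin weighing, real weights, sharp threshold, query complexity

## 1. Introduction

**Graph finding.** Let $G$ be a weighted graph with known vertices and hidden edges. An *additive query* on a vertex set $X$ returns the total weight $w(X)$ of the edges inside $X$. A *cross-additive query* on disjoint sets $X,Y$ returns the total weight $w(X,Y)$ of the edges between them. The two are related by
$$w(X,Y)=w(X\cup Y)-w(X)-w(Y).\tag{1}$$

The study of these queries began with unweighted graphs (Grebinski and Kucherov, 2000). For real weights, Choi and Kim (2010) proved non-constructively, under mild conditions, that $\mathcal O(m\log n/\log m)$ queries suffice. Bshouty and Mazzawi (2011) removed the conditions. Polynomial time algorithms were given for positive weights, with an extra $\mathcal O(m\log\log m)$ term (Bshouty and Mazzawi, 2010), and for weights whose absolute values lie between two positive constants (Kim, 2012). Finally, Choi (2013, Theorem 1) obtained $\mathcal O(m\log n/\log m)$ queries for arbitrary real weights by a randomized adaptive polynomial time algorithm. We know of no better published bound for this class of graphs.

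These results leave the constant factor open. We show that the answer is given by
$$\Phi(N,m):=m\cdot\max\Big\{1,\ \frac{2\log(N/m)}{\log m}\Big\}.$$
Logarithms are to base 2, and $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$ and in the input.

**Problem 1 (Graph finding)** Input: integers $n$ and $m\le\binom n2$, and query access to a graph on $\{1,\dots,n\}$ having at most $m$ edges, each with a non-zero real weight. Output: all edges, with their weights.

**Theorem 1** *There is a randomized polynomial time algorithm that solves Problem 1 with probability $1-\mathcal O(1/\log m)$ and asks at most $(1+o(1))\Phi(n^2,m)$ cross-additive queries, in two non-adaptive rounds. The same holds with additive queries in place of cross-additive ones.*

For example, a real-weighted tree is found with $(2+o(1))n$ queries, and a real-weighted graph with $m\ge n^{4/3}$ edges with $(1+o(1))m$ queries. The first term in the maximum is the cost of learning the weights when the edges are known. The second is the cost of learning the edges when all weights are 1. So the two tasks together cost only as much as the harder one.

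**Coin weighing.** A spring scale reports the total weight of any chosen set of coins. Authentic coins have a known weight, which we normalize to 0, and the counterfeits are to be found. This is graph finding for a star with a known center.

When all counterfeits have weight 1, the constant 2 is classical (Erdős and Rényi, 1963; Lindström, 1965; Cantor and Mills, 1966). For $m$ counterfeits among $n\gg m$ coins, Djackov (1975) gave the non-adaptive lower bound $(2-o(1))m\log(n/m)/\log m$. Bshouty (2009) reached this number of weighings by an adaptive polynomial time algorithm.

For real weights, the $\mathcal O(m\log n/\log m)$ algorithm of Choi (2013, Theorem 2) remains the standard tool; see, for example, Chakrabarty and Liao (2026). The closest sharp result is due to Ferber, Sah, Sawhney and Zhu (2022). They located the threshold for every $m$ columns of a random $\pm1$ matrix with $n$ columns to be linearly independent. In their range of parameters it is $(1+o(1))\Phi(n,m)$ rows. That theorem concerns independence rather than decoding.

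**Problem 2 (Coin weighing)** Input: integers $m\le n$, and a spring scale for $n$ coins, at most $m$ of which have non-zero real weight. Output: those coins, with their weights.

**Theorem 2** *For every constant $c$, there is a randomized polynomial time non-adaptive algorithm that solves Problem 2 with probability $1-\mathcal O(m^{-c})$ using at most $(1+o(1))\Phi(n,m)$ weighings.*

**Optimality.** Theorems 1 and 2 are our main contribution. To certify their constants, we include a proof of the matching lower bound.

**Theorem 3** *Fix $\gamma>0$. A randomized adaptive algorithm that succeeds with probability at least $\gamma$ on every input needs, in the worst case, $(1-o(1))\Phi(n^2,m)$ queries of either type for Problem 1, and $(1-o(1))\Phi(n,m)$ weighings for Problem 2.*

Running time counts an arithmetic operation or comparison on reals as one step. For rational weights, the algorithms are also polynomial in the bit model. We do not derandomize them, and we leave open whether one round suffices for all graphs.

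Section 2 collects two known tools. Section 3 proves Theorem 2, and Section 4 proves Theorem 1. The appendices contain the proofs of two lemmas and of Theorem 3.

## 2. Preliminaries

### 2.1. Simultaneous Diophantine Approximation

**Proposition 4 (Lenstra, Lenstra and Lovász, 1982, Proposition 1.39)** *Given rationals $\alpha_1,\dots,\alpha_s$ and $0<\varepsilon<1$, one can find in polynomial time integers $b_1,\dots,b_s$ and $g$ such that $1\le g\le 2^{s(s+1)/4}\varepsilon^{-s}$ and $|g\alpha_i-b_i|\le\varepsilon$ for all $i$.*

### 2.2. Correcting a Few Errors

Our main procedure gets a small fraction of the edges wrong. We repair them with the standard technique of hashing Fourier coefficients by a random linear map; see, for example, Amrollahi et al. (2019). A *cut value* of a graph on $V$ is a number $w(S,V\setminus S)$.

**Proposition 5** *Let $c$ be a constant, $r\ge1$ and $|V|\le n$. There is a random family of $\mathcal O(r\log n)$ cuts of $V$ whose values allow any fixed weighted graph on $V$ with at most $r$ edges to be found in polynomial time, with probability at least $1-n^{-c}$.*

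**Proof** Choose $\nu$ with $10(r+1)\le2^\nu<20(r+1)$ and a uniformly random map $g:V\to\mathbb F_2^\nu$. For a pair $e=\{u,v\}$, put $g(e)=g(u)+g(v)$. For $z\in\mathbb F_2^\nu$, let $S_z=\{v:\langle z,g(v)\rangle=1\}$. This set cuts $e$ exactly when $\langle z,g(e)\rangle=1$. Hence, for $b\ne0$,
$$-2^{1-\nu}\sum_z(-1)^{\langle z,b\rangle}\,w(S_z,V\setminus S_z)=\sum_{e:\,g(e)=b}w_e .$$

Fix a pair $e$, with $w_e=0$ if it is not an edge. With probability at least $9/10$, the vector $g(e)$ is non-zero and differs from $g(e')$ for every other edge $e'$. The sum for $b=g(e)$ then equals $w_e$. Repeat $\mathcal O(\log n)$ times and take the majority value for each pair. ■

We call this family an *$r$-sketch*. Cut values are linear in the weights. So if $\widehat G$ is independent of the sketch and differs from $G$ on at most $r$ pairs, the sketch of $G$ yields $G-\widehat G$, and hence $G$. Its queries may be asked before $\widehat G$ is known. Sketches also apply to coins, since a cut value of a star is a single weighing.

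## 3. Coin Weighing Algorithm

### 3.1. Algorithm Overview and Main Ideas

We scatter the coins at random into about $m/t$ *cells*, where $t\approx\sqrt{\log m}$, so that almost every cell holds at most $t$ counterfeits. Each cell is decoded separately, and a sketch repairs the few failures.

**Multipliers.** We first replace 0/1 weighings by linear equations with coefficients as large as $m^{1/2-o(1)}$, at a cost of $1+o(1)$ weighings per equation. The search matrices of Lindström and Bshouty achieve this in a triangular form, in which an error in one cell spreads to others. We keep the cells separate by using the lines through a point of an affine plane. The same configuration underlies majority-logic decoding and the codes with disjoint recovery sets of Fazeli, Vardy and Yaakobi (2015).

**Lemma 6** *Let $q$ be a prime and $J\le q$. Given maps $\chi:V\to\mathbb F_q^2$ and $f:V\to\{0,\dots,J\}$, one can construct $q^2+Jq$ subsets of $V$ such that, for every point $P$, the function $f\cdot\mathbf 1_{\chi=P}$ is a known linear combination of their indicator functions.*

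**Proof** Use only the $Jq$ lines with slopes $1,\dots,J$. For such a line $L$ of slope $s$, and for a point $P$, let
$$X_L=\{v:\chi(v)\in L,\ f(v)\ge s\},\qquad X_P=\bigcup_{L\ni P}\{v\in X_L:\chi(v)\ne P\}.$$
The union is disjoint, because two lines through $P$ meet nowhere else. An element $v$ with $\chi(v)=P$ lies in $X_L$ for exactly $f(v)$ lines through $P$. Thus $\sum_{L\ni P}\mathbf 1_{X_L}-\mathbf 1_{X_P}=f\cdot\mathbf 1_{\chi=P}$. ■

**One equation for a weight and a position.** The usual way to locate an isolated coin with integer multipliers is to measure $w$ and $wx$ and divide, where $x$ encodes part of the position; compare Bakshi et al. (2012). This spends a whole equation on each weight. It leads to the sum of the two terms in $\Phi$, rather than their maximum.

Instead, we obtain the products $y_i=w_ix_i$ for the $s$ counterfeits of a cell, and just one further number, $y_0=\sum_iw_i$. If the $x_i$ are distinct primes, these $s+1$ numbers confine them to a short list, whatever the real weights are.

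**Lemma 7** *Given an integer $X\ge2$ and reals $y_0,\dots,y_s$ with $y_1,\dots,y_s\ne0$, one can compute, in time polynomial in $s$ and $\log X$, a positive integer $Z$ with $\log Z=\mathcal O(s^4\log X)$ and the following property. Whenever $x_1,\dots,x_s\in\{1,\dots,X\}$ are pairwise coprime and $y_0=\sum_{i=1}^s y_i/x_i$, every $x_i$ divides $Z$.*

**Proof** See Appendix A. ■

If the $y_i$ are integers, clearing denominators shows that $x_i$ divides $y_i$. The real case reduces to this by the iterated approximation method of Frank and Tardos (1987).

A few random equations then select the correct primes, which determines the weights. After that, each further equation gives about $\frac12\log m$ more bits about the positions.

### 3.2. Algorithm Description

We state the algorithm so that it also handles graphs of small degree, as needed in Section 4. Assume that $m$ is large and $n\ge\sqrt m$, and set
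$$\ell=\lceil\log m\rceil,\qquad t=\lceil\sqrt\ell\,\rceil,\qquad\delta=\ell^{-1/8},\qquad\Delta=\sqrt m/\ell^7 .$$

The procedure RECOVER$(d,V,M)$ takes a set $V$ with $|V|\le n$ and a budget $M$. It has two modes.

- If $d=1$, then $V$ is a set of coins and $m^{1/3}\le M\le2m$. An *item* is a counterfeit, and its only *end* is itself.
- If $d=2$, then $V$ is a set of vertices and $m/\ell\le M\le2m$. An *item* is an edge of the induced graph $G[V]$, and it has two ends.

A call is *valid* if there are at most $M$ items and, when $d=2$, all degrees in $G[V]$ are at most $\Delta$.

**Parameters.** Let $h=1$ if $d=1$, and $h=\ell^5$ if $d=2$. Let $q$ be the least prime such that, with $C=hq^2$ and $\theta=d/C^d$, we have $M\theta\le(1-2\delta)t$. Put
$$J=\lfloor q/\ell\rfloor,\qquad D=\big\lfloor\tfrac12q^{d/(t+3)}\big\rfloor,\qquad\mathcal P=\{\text{primes at most }J/D\}.$$
Let $T$ be a prime in $(\ell^6,2\ell^6]$, and let $k\ge0$ be the least integer with $C|\mathcal P|D^k\ge n\ell^5$. By the prime number theorem,
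$$\frac1\theta=(1+o(1))\frac Mt,\qquad\log q=(1-o(1))\frac{\log M}{2d},\qquad\log D=(1-o(1))\frac{d\log q}{t},\qquad|\mathcal P|\ge\frac q{D\ell^3}.\tag{2}$$
In particular, $D=2^{\Theta(\sqrt\ell)}$ exceeds every fixed power of $\ell$, and both $J$ and $|\mathcal P|$ are $m^{\Omega(1)}$.

**Labels and cells.** Each $v\in V$ receives a *label* with the following components, all uniform and independent:

- a *class*, consisting of a *part* in $\{1,\dots,h\}$ and a point of $\mathbb F_q^2$;
- a *tag* $\sigma(v)\in\{1,\dots,T-1\}$;
- a prime $p(v)\in\mathcal P$;
- *digits* $z_1(v),\dots,z_k(v)\in\{1,\dots,D\}$.

The class, prime and digits form the *name* of $v$. There are at least $n\ell^5$ possible names.

For $d=1$, a cell is a class. For $d=2$, a cell is a pair of classes from different parts, ordered by part, and it contains the edges joining those classes. Edges within a part belong to no cell. There are at most $1/\theta$ cells. For an item $e$ of a cell, write $e_1,\dots,e_d$ for its ends, $w_e$ for its weight, and $x_e=\prod_jp(e_j)$.

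**Readings.** Given multipliers $f_1,\dots,f_d:V\to\{0,\dots,J\}$, a *reading* returns, for every cell, the sum of $w_e\prod_jf_j(e_j)$ over its items.

For $d=1$, we get a reading by weighing the sets of Lemma 6. For $d=2$, we take products of sets, as Grebinski and Kucherov (2000) do. For each pair of parts, apply Lemma 6 to the first part with $f_1$ and to the second with $f_2$. Query $w(X,Y)$ for all $X$ in the first family and all $Y$ in the second. The cell sums follow by bilinearity. In both modes, a reading costs at most $(1+1/\ell)^d/\theta$ queries.

The algorithm takes the following readings. When $d=1$, ignore $f_2$.

- **(R1)** For $i=0,\dots,t-1$, use $f_1=(\sigma^i\bmod T)\,p$ and $f_2=p$. This gives $\sum_e(\sigma(e_1)^i\bmod T)\,w_ex_e$.
- **(R2)** Use $f_1=f_2=1$. This gives $\sum_ew_e$.
- **(R3)** Repeat $\lceil\ell^{1/4}\rceil$ times: choose independent uniformly random maps $\varphi_j:\mathcal P\to\{1,\dots,J\}$ and use $f_j=\varphi_j\circ p$.
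- **(R4)** For each $j\le d$ and $i\le k$, use $f_j=z_i\,p$, and $p$ as the other multiplier. This gives $\sum_ez_i(e_j)\,w_ex_e$.

All these multipliers are at most $J$, since $T\le D$.

A *candidate* for a cell is a set of at most $t$ entries. Each entry consists of a $d$-tuple of primes and a non-zero weight, and no prime appears twice. A candidate predicts the readings (R3) by treating its entries as the items of the cell.

---

**procedure** DECODE-CELL (the readings of one cell)

1. Start a list with the empty candidate.
2. **For** each non-empty set $\Sigma$ of at most $t$ tags:
   - Solve the $t$ equations $\sum_{\sigma\in\Sigma}(\sigma^i\bmod T)\,y_\sigma=(\text{reading }i\text{ of (R1)})$. Skip $\Sigma$ unless there is a solution with all $y_\sigma\neq0$.
   - Compute $Z$ by Lemma 7, with $X=q^2$ and with $y_0$ equal to reading (R2).
   - **For** each way of giving every $\sigma\in\Sigma$ a $d$-tuple of primes in $\mathcal P$ dividing $Z$, with no prime repeated, add a candidate to the list. The entry for $\sigma$ has weight $y_\sigma$ divided by the product of its primes.
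3. Select the first candidate that predicts all the readings (R3).
4. **For** each reading in (R4), try all assignments of one digit to each entry, and keep the first that matches the reading.
5. **Return** the entries, each with its weight and the names of its ends. If step 3 or step 4 finds no match, return nothing.

---

**procedure** RECOVER $(d,V,M)$

1. Draw the labels. Ask the queries for (R1)–(R4) and for an independent $\lceil M/\ell^2\rceil$-sketch.
2. Run DECODE-CELL on every cell. Keep a returned item if each of its names belongs to exactly one element of $V$.
3. Correct the resulting weighted list using the sketch, and **return** it.

---

### 3.3. Analysis

All queries of RECOVER are fixed before any answer is read.

The system in step 2 of DECODE-CELL has at most one solution, because its first $|\Sigma|$ rows form an invertible Vandermonde matrix modulo $T$. The integer $Z$ has $\mathcal O(t^4\ell)=\mathcal O(\ell^3)$ prime divisors, and those in $\mathcal P$ are found by trial division. So the number of candidates is at most
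$$(t+1)\,T^t\,\mathcal O(\ell^3)^{2t}=2^{\mathcal O(\sqrt\ell\log\ell)}=m^{o(1)}.\tag{3}$$
Step 4 tries at most $D^t\le q^d$ assignments for each of $\mathcal O(\log n)$ readings. The running time is therefore polynomial.

Call a cell with $s$ items *good* if the following hold.

- **(G1)** $s\le t$.
- **(G2)** The $s$ tags $\sigma(e_1)$ are distinct, and the $ds$ primes $p(e_j)$ are distinct.
- **(G3)** $\sum_ea_ew_ex_e\ne0$ for every non-zero integer vector $(a_e)$ with all $|a_e|<D$.

Other cells are *bad*. Empty cells are good, and goodness depends only on the labels of the ends of the items.

**Lemma 8** *Fix the labels. With probability $1-m^{-\omega(1)}$ over the maps in (R3), DECODE-CELL returns the correct names and weights in every good cell.*

**Proof** Consider a good cell. Its true primes and weights form a candidate on the list. This is clear if the cell is empty. Otherwise, take $\Sigma$ to be the set of tags $\sigma(e_1)$. The unique solution is then $y_{\sigma(e_1)}=w_ex_e$, and $y_0=\sum_ey_{\sigma(e_1)}/x_e$. By (G2), the $x_e$ are pairwise coprime, so Lemma 7 shows that all the true primes divide $Z$.

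The list does not depend on the maps in (R3). For a false candidate, the prediction minus the true reading is a non-zero polynomial of degree $d$ in the variables $\varphi_j(p)$. By the Schwartz–Zippel lemma, it vanishes with probability at most $d/J$. The candidate therefore passes all the tests with probability $m^{-\Omega(\ell^{1/4})}$. By (3), a union bound covers all candidates in all cells.

Once the true candidate is selected, the numbers $w_ex_e$ are known. By (G3), each reading in (R4) matches exactly one assignment of digits. ■

**Lemma 9** *In a valid call, any fixed item lies in a good cell with probability $1-\mathcal O(\ell^{-5})$.*

**Proof** See Appendix B. ■

**Error bound.**

**Lemma 10** *A valid call of RECOVER returns exactly the items and their weights with probability $1-\mathcal O(\ell^{-2})$ if $d=2$. If $d=1$, the probability is $1-\mathcal O(m^{-c})$ for any prescribed constant $c$.*

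**Proof** Call an item *lost* if it lies in no good cell, or if one of its ends shares its name with another element of $V$. Each bad cell contains a lost item and returns at most $t$ items. So, on the event of Lemma 8, the list after step 2 is wrong in at most $t+1$ places per lost item. Since $n\ge\sqrt m$, Proposition 5 allows the sketch to have error probability at most $m^{-c}$. It remains to show that the list has at most $M/\ell^2$ errors.

A fixed element shares its name with probability at most $\ell^{-5}$. By Lemma 9, the expected number of lost items is $\mathcal O(M\ell^{-5})$. Markov's inequality settles the case $d=2$.

For $d=1$, let $B_1$ count the counterfeits in bad cells. Changing one label affects at most two cells, and a good cell holds at most $t$ counterfeits. So $B_1$ is a function of at most $M$ independent labels, and changes by at most $2t$ with each. The bounded differences inequality (McDiarmid, 1989) gives
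$$\Pr\big[B_1\ge\mathrm E B_1+M\ell^{-5}\big]\le\exp\big(-M/(2t^2\ell^{10})\big).$$

Let $B_2$ count the authentic coins that have the name of a counterfeit. Given the labels of the counterfeits, $B_2$ is a sum of independent indicators with mean at most $M\ell^{-5}$. By the Chernoff bound, $\Pr[B_2\ge2M\ell^{-5}]\le\exp(-M/(3\ell^5))$.

Counterfeits in good cells have distinct names, so at most $B_1+B_2$ items are lost. As $M\ge m^{1/3}$, this number is $\mathcal O(M\ell^{-5})$ except with probability $\exp(-m^{\Omega(1)})$. ■

**Query complexity.** Write $\rho(A)=\max\{1,A-2\}$, so that
$$\Phi(n^d,M)=M\,\rho\Big(\frac{2d\log n}{\log M}\Big).$$
Since $\rho(A)\ge A/3$, we have, uniformly in $A>0$,
$$\rho\big((1+o(1))A\big)=(1+o(1))\,\rho(A).\tag{4}$$

**Lemma 11** *Every call of RECOVER$(d,V,M)$ asks at most $(1+o(1))\Phi(n^d,M)$ queries, uniformly over the permitted budgets $M$.*

**Proof** By (2), $C|\mathcal P|\ge q^3/(D\ell^3)$. Since $D\ge\ell^8$, the definition of $k$ gives
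$$k\le3+\frac{\max\{0,\ \log n-3\log q\}}{\log D}.$$
Using (2) again, the number of readings is
$$t+1+\lceil\ell^{1/4}\rceil+dk\ \le\ (1+o(1))\,t\Big(1+\max\Big\{0,\frac{\log n}{\log q}-3\Big\}\Big)=(1+o(1))\,t\,\rho\Big(\frac{\log n}{\log q}\Big).$$
Each reading costs at most $(1+o(1))M/t$ queries. By (2) and (4), the readings cost at most $(1+o(1))\Phi(n^d,M)$ in total. The sketch adds $\mathcal O(M\log n/\ell^2)$ queries. This is $\mathcal O(\Phi(n^d,M)/\ell)$, because $\rho(A)\ge A/3$. ■

Theorem 2 follows from Lemmas 10 and 11 with $d=1$ and $M=m$.

## 4. Graph Finding Algorithm

RECOVER finds the graph induced on the vertices of degree at most $\Delta$. We treat the edges at each remaining vertex as a separate coin weighing problem. This loses nothing to first order. A star with about $\sqrt m$ edges costs about $\rho(2\log n/\log\sqrt m)$ queries per edge, which is exactly $\Phi(n^2,m)/m$, and larger stars cost no more per edge.

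The first round identifies the vertices of large degree and divides the budget among the subproblems. Let $V=\{1,\dots,n\}$ and $\pi=\ell^{-3}$.

---

**procedure** FIND-GRAPH $(n,m)$

*Round 1.*

1. Draw independent sets $Y,Y'\subseteq V$, each containing every vertex independently with probability $\pi$. Using two $\lceil m/\ell^2\rceil$-sketches, find the edges that meet $Y$ and the edges that meet $Y'$.
2. Let $u_1,\dots,u_b$ be the vertices with at least $\pi\Delta/2$ neighbors in $Y$. Let $V_0$ be the set of all other vertices, and let $V_i=V_0\cup\{u_1,\dots,u_i\}$.
3. Set $\widehat m_0=\frac1{2\pi}\sum_{v\in Y'\cap V_0}\deg_{G[V_0]}(v)$ and $M_0=\lceil\widehat m_0+2m/\ell\rceil$.
4. **For** $i\ge1$, let $\widehat m_i$ be $1/\pi$ times the number of neighbors of $u_i$ in $Y'\cap V_{i-1}$. Set $M_i=\lceil(1+2/\ell)\widehat m_i+2\Delta/\ell\rceil$.
5. **If** $\sum_{i\ge0}M_i>(1+\ell^{-1/2})m$, stop and report failure.

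*Round 2.*

6. Run RECOVER$(2,V_0,M_0)$.
7. **For** $i\ge1$, run RECOVER$(1,V_{i-1},M_i)$, where weighing a set $X$ means querying $w(\{u_i\},X)$.
8. **Return** all edges found, with their weights.

---

In step 1, the graph formed by the edges meeting $Y$ has cut value
$$w(S,V\setminus S)-w\big(S\setminus Y,\ V\setminus(S\cup Y)\big)$$
at $S$. So each cut of the sketch costs two cross-additive queries.

**Lemma 12** *With probability $1-\mathcal O(1/\ell)$, FIND-GRAPH passes step 5 and all its calls of RECOVER are valid.*

**Proof** The expected number of edges meeting $Y$ is at most $2m/\ell^3$, and likewise for $Y'$. By Markov's inequality and Proposition 5, step 1 is correct with probability $1-\mathcal O(1/\ell)$. It therefore suffices to analyze steps 2–5 on the true sampled edges.

We have $\pi\Delta=m^{1/2-o(1)}$, and at most $2m$ vertices are not isolated. By Chernoff bounds, except with probability $\exp(-m^{\Omega(1)})$, the list $u_1,\dots,u_b$ contains every vertex of degree above $\Delta$ and no vertex of degree below $\Delta/4$. Fix a set $Y$ for which this holds. Then $G[V_0]$ has degrees at most $\Delta$, and $b\le8m/\Delta$.

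Let $m_0$ be the number of edges of $G[V_0]$. For $i\ge1$, let $m_i$ be the number of edges from $u_i$ to $V_{i-1}$. Every edge is counted once, so $\sum_im_i\le m$. Since $Y'$ is independent of $Y$, each $\widehat m_i$ has mean $m_i$.

The variance of $\widehat m_0$ is at most $\Delta m/(2\pi)$. By Chebyshev's inequality, $|\widehat m_0-m_0|\le m/\ell$ except with probability $m^{-1/2+o(1)}$. For $i\ge1$, Hoeffding's inequality gives
$$\Pr\big[\,|\widehat m_i-m_i|>(m_i+\Delta)/\ell\,\big]\le2\exp(-2\pi^2\Delta/\ell^2)=\exp(-m^{\Omega(1)}).$$

When all the estimates are within these limits, we have $M_i\ge m_i$ for every $i$, and
$$\sum_iM_i\le\big(1+\mathcal O(1/\ell)\big)m+\mathcal O(b\Delta/\ell)=\big(1+\mathcal O(1/\ell)\big)m.$$
This passes the test in step 5. ■

**Proof of Theorem 1** The calls in round 2 partition the edges of $G$. By Lemma 12, and by Lemma 10 with $c=2$, they all succeed with probability $1-\mathcal O(1/\ell)$. Their queries depend only on round 1 and on fresh randomness, so they can be asked together. The running time is polynomial.

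Round 1 uses $\mathcal O(m\log n/\ell^2)=o(\Phi(n^2,m))$ queries. Whenever round 2 is reached, we have $M_0\ge m^{1-o(1)}$ and $M_i\ge m^{1/2-o(1)}$ for $i\ge1$, and all budgets are at most $2m$. By Lemma 11 and (4), the call with budget $M_i$ uses at most
$$(1+o(1))\,M_i\;\rho\Big(\frac{4\log n}{\log m}\Big)$$
queries, both for $i=0$ and for $i\ge1$. Step 5 guarantees $\sum_iM_i\le(1+o(1))m$. The total is thus at most $(1+o(1))\Phi(n^2,m)$ on every run. This proves the theorem for cross-additive queries.

For additive queries, we must avoid the factor 3 in (1). There are three kinds of queries to convert.

- The sketches in steps 1 and 6 use $o(\Phi(n^2,m))$ queries, so the factor is harmless there.
- A reading in step 6 asks, for each pair of parts, all $Q^2$ values $w(X,X')$ between two families of $Q=q^2+Jq$ sets. By (1), these follow from $Q^2+2Q=(1+o(1))Q^2$ additive queries.
- For a weighing of $X\subseteq V_{i-1}$ in step 7, ask only $w(X\cup\{u_i\})$. Decode the calls in the order $i=0,1,\dots,b$. When call $i$ is decoded, $G[V_{i-1}]$ is already known, so $w(X)$ can be computed and subtracted.

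By induction on $i$, the additive version succeeds whenever all calls of the cross-additive version do. It still uses two rounds, and its query count is larger by a factor of $1+o(1)$. ■

## Appendix A. Proof of Lemma 7

Put $B=(s+1)X^s$, $\varepsilon=1/(4B)$ and $\Gamma=2^{(s+1)^2}\varepsilon^{-(s+1)}$. Start with $v=(y_0,\dots,y_s)$, and repeat the following while $v\ne0$.

1. Rescale $v$ so that $\|v\|_\infty=1$.
2. By bisection, approximate each coordinate of $v$ by a rational to within $\varepsilon/\Gamma$. Apply Proposition 4 to these rationals. This gives an integer $1\le g\le\Gamma$ and a vector $b\in\mathbb Z^{s+1}$ with $\|gv-b\|_\infty\le2\varepsilon<1/B$.
3. Record $b$, and replace $v$ by $gv-b$.

If $v_i\in\{0,1,-1\}$ after step 1, then $gv_i-b_i$ is an integer of absolute value less than 1, so it is zero. The support of $v$ therefore shrinks in each iteration, and there are at most $s+1$ iterations.

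Let $Z$ be the product of the absolute values of all non-zero entries of all recorded vectors. Each factor is at most $\Gamma$, so $\log Z\le(s+1)^2\log\Gamma=\mathcal O(s^4\log X)$. The running time is polynomial in $s$ and $\log X$.

Now let $x_1,\dots,x_s$ be as in the lemma. Put $\Pi=\prod_ix_i$ and
$$a=(-\Pi,\ \Pi/x_1,\ \dots,\ \Pi/x_s).$$
Then $\|a\|_1\le B$, and $a\cdot v=0$ at the start. Whenever $a\cdot v=0$, the integer $a\cdot b=a\cdot(b-gv)$ has absolute value less than 1. Hence $a\cdot b=0$, and the next $v$ is again orthogonal to $a$. So every recorded vector is orthogonal to $a$.

Fix $i\ge1$. Reducing $a\cdot b=0$ modulo $x_i$ shows that $x_i$ divides $b_i\Pi/x_i$. By coprimality, $x_i$ divides $b_i$.

Finally, some recorded vector has $b_i\ne0$. Otherwise the coordinate $y_i\neq0$ would only ever be multiplied by non-zero numbers, and $v$ could not reach $0$. Thus $x_i$ divides $Z$. ■

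## Appendix B. Proof of Lemma 9

Fix an item $e$. If $d=2$, its ends fall in the same part with probability $\ell^{-5}$. Exclude this event, and condition on the classes of its ends. Any item disjoint from $e$ then falls in the cell of $e$ with probability $\theta$. These events are independent for pairwise disjoint items.

*Shared ends.* These occur only when $d=2$. At most $2\Delta$ other edges meet $e$, and each falls in the cell with probability $1/C$. Among the edges disjoint from $e$, there are at most $M\Delta$ adjacent pairs, and each pair falls in the cell with probability $\theta/C$. Since $M\theta\le t$ and $C\ge\sqrt{2M/t}\ge\sqrt m/\ell$, two edges of the cell share an end with probability at most
$$(t+2)\Delta/C=\mathcal O(\ell^{-5}).$$

*Condition (G1).* Let $j=\lfloor\delta t\rfloor$. Count the sets of $j$ items in the cell that are pairwise disjoint and disjoint from $e$. The expected count is at most $(M\theta)^j/j!$. If the cell consists of more than $t$ disjoint items, the count is at least $\binom tj\ge(t-j)^j/j!$. By Markov's inequality, this has probability at most
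$$\Big(\frac{M\theta}{t-j}\Big)^j\le\Big(\frac{1-2\delta}{1-\delta}\Big)^j\le e^{-\delta j}=e^{-\Omega(\ell^{1/4})}.$$

Now condition on all the classes, and suppose that the cell consists of at most $t$ disjoint items. The tags and primes of their ends are still uniform and independent.

*Condition (G2).* It fails with probability at most $t^2/(T-1)+4t^2/|\mathcal P|=\mathcal O(\ell^{-5})$.

*Condition (G3).* The products $x_{e'}$ for the items $e'$ of the cell are independent. By unique factorization, each takes any given value with probability at most $2/|\mathcal P|^d$. For a fixed non-zero vector $a$, choose an item $e'$ with $a_{e'}\ne0$ and condition on the other products. As $w_{e'}\ne0$, at most one value of $x_{e'}$ makes the sum vanish. There are at most $(2D)^t$ vectors $a$. By (2) and the definition of $D$, the failure probability is at most
$$\frac{2(2D)^t}{|\mathcal P|^d}\le\frac{2\ell^6(2D)^{t+2}}{q^d}\le2\ell^6q^{-d/(t+3)}=2^{-\Omega(\sqrt\ell)}.$$

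The sum of these probabilities is $\mathcal O(\ell^{-5})$. ■

## Appendix C. Proof of Theorem 3

Regard the input as a vector on $N$ positions, where $N=\binom n2$ for graphs and $N=n$ for coins. We allow a query to ask for the sum over any set of positions, which covers all the query types above. Suppose that at most $Q$ queries give success probability at least $\gamma$. For any input distribution, we may fix the random choices of the algorithm and keep this success probability on average.

**The term $m$.** Fix $m$ positions and give them independent uniform weights in $\{1,\dots,W\}$. There are at most $(mW+1)^Q$ answer sequences, so $\gamma\le(mW+1)^Q/W^m$. Letting $W\to\infty$ gives $Q\ge m$.

**The second term.** This term exceeds $m$ only when $N/m=\Omega(\sqrt m)$, so assume that, and let $K=\lfloor N/m\rfloor$. Then $\log K$ is $(1-o(1))\log(n^2/m)$ for graphs and $(1-o(1))\log(n/m)$ for coins. Fix $0<\varepsilon<1$. After padding with empty queries, it suffices to rule out algorithms that ask exactly
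$$Q=\big\lfloor(2-\varepsilon)\,m\log K/\log m\big\rfloor$$
queries.

We follow the classical argument that concentrated answers carry little information (Erdős and Rényi, 1963). To handle adaptivity, we use Pinsker's inequality and the chain rule, as in correlation rounding (Raghavendra and Tan, 2012).

Take $m$ disjoint blocks of $K$ positions. Independently in each block $i$, put weight 1 on a uniform position $X_i$. Let $S_j$ be the $j$th query and $A_j$ its answer. Let $P_{i,j}$ be the conditional law of $X_i$ given $A_1,\dots,A_j$, and put $\mu_j=\sum_iP_{i,j-1}(S_j)$. Both $S_j$ and $\mu_j$ are determined by the first $j-1$ answers.

The answer $A_j$ equals its own conditional expectation given $A_1,\dots,A_j$, so $A_j=\sum_iP_{i,j}(S_j)$. The Cauchy–Schwarz and Pinsker inequalities give, with information measured in nats,
$$\mathrm E(A_j-\mu_j)^2\le m\sum_i\mathrm E\big(P_{i,j}(S_j)-P_{i,j-1}(S_j)\big)^2\le\frac m2\sum_iI(X_i;A_j\mid A_1,\dots,A_{j-1}).$$
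By the chain rule, the sum of the right-hand side over $j$ is at most $\frac12m^2\ln K$. Hence, with probability at least $1-\gamma/2$,
$$\sum_j(A_j-\mu_j)^2\le m^2\ln K/\gamma .$$

On this event, the integer vector $(A_j-\lfloor\mu_j\rfloor)_{j\le Q}$ has $1$-norm at most
$$L=Q+m\sqrt{Q\ln K/\gamma}=Q\cdot m^{1/2+o(1)}.$$
The number of integer vectors of such norm is at most
$$2^Q\binom{\lfloor L\rfloor+Q}{Q}\le\big(2e(1+L/Q)\big)^Q=m^{(1/2+o(1))Q}.$$

Each such vector determines the answers one after another, and hence determines the output. It therefore accounts for success on at most one of the $K^m$ inputs. Consequently
$$\gamma/2\le K^{-m}\,m^{(1/2+o(1))Q}\le K^{-(\varepsilon/2-o(1))m},$$
which is false for large $m$. ■
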